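# The Price of Linear Control in Flexibility Analysis: Sharp Bounds from the Width of the Flowsheet

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a plant whose constraints are jointly convex in its operating variables and uncertain parameters. It tolerates a certain box of parameter deviations when operated in the best possible way, and a possibly smaller box when the operating variables must be affine functions of the parameters. The ratio of the two box sizes is bounded here in terms of the interconnections of the plant alone.

For $n$ variables and a tree decomposition with at most $w$ variables per bag, the ratio is $O(\min\{w,\sqrt{w\log n}\}\log n)$. This order is attained for every $w$ between an absolute constant and $n^{0.9}$. For planar flowsheets with $N$ units and a fixed, sufficiently large number of variables per unit, the worst ratio has exact order $N^{1/4}\sqrt{\log N}$. With such units, the worst ratio over a family of flowsheets is bounded if and only if the family has bounded pathwidth. For linear constraints, a randomized algorithm finds an approximately critical vertex without enumeration.

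## Scope

Halemane and Grossmann (1982) showed that a jointly convex plant is feasible over a box of $p$ parameters as soon as it is feasible at the $2^p$ vertices. They asked whether the critical vertex can be located without examining all of them.

A common way around the enumeration is to require a linear control law. For linear constraints, this turns the feasibility test into one linear program. The test is safe, but it can understate the flexibility of the plant by a factor of order $p$. A real plant, however, consists of small units joined by few streams. The purpose of this paper is to determine how much linear control can lose on such a plant, with no assumption on signs, monotonicity or conditioning.

## Conclusions and Significance

Let $F$ be the size of the largest feasible box about the nominal point, and $F_L$ the same quantity under linear control. For jointly convex constraints, with all parameters measured, the following results are proved.

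1. Every plant with $n$ variables and width $w$ satisfies
$$F\le C\min\{w,\sqrt{w\log n}\}\,\log n\cdot F_L .$$
For $w_0\le w\le n^{0.9}$, where $w_0$ is an absolute constant, only the constant $C$ can be improved.
2. For planar flowsheets with $N$ units of at most $s$ variables each, where $s$ is fixed and sufficiently large, the worst value of $F/F_L$ has order exactly $N^{1/4}\sqrt{\log N}$.
3. For the same $s$ and any flowsheet graph, the worst value of $F/F_L$ is bounded above and below by fixed positive powers of the pathwidth.
4. For $m$ linear constraints, linear and semidefinite programs of polynomial size yield a random vertex that, with constant probability, is critical within a factor $O(\sqrt w\log^{3/2}(m+n))$. No decomposition of the plant has to be known.

## Introduction

The quantity $F$ is the flexibility index of Swaney and Grossmann (1985). Exact methods for it search over vertices or over active sets (Grossmann and Floudas, 1987). For linear constraints its computation is a norm maximization, for which the general methods of Brieden et al. (2001) guarantee a factor of about $\sqrt p$.

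Affine decision rules were brought into robust optimization by Ben-Tal et al. (2004), and into flexibility analysis by Zhang, Grossmann and Lima (2016). Their known guarantees rest on the shape of the uncertainty set or on special constraints. They are exact on simplices, and have a square-root guarantee for covering problems (Bertsimas and Goyal, 2012). The latter becomes logarithmic for budgeted uncertainty (El Housni and Goyal, 2021). They are also exact for certain scalar multistage systems (Bertsimas, Iancu and Parrilo, 2010), and Leclère (2026) has characterized when they are exact for all right-hand sides. These results do not bound the loss for general convex constraints in terms of their graph. Treewidth has been used in optimization without recourse by Bienstock and Muñoz (2015), whose formulations grow exponentially with the width. Here the width enters only the guarantee.

The closest precedent for the proof is the work of Goranci et al. (2023) on oblivious routing. They combine weighted least squares with the localization theorem of Schild, Rao and Srivastava (2018) for electrical flows. That theorem is specific to flows, and its place is taken here by the low-rank blocks familiar from hierarchical matrices (Hackbusch, 1999). The weights come from a factorization of Grothendieck–Pietsch type (Pisier, 1986). The Gaussian rounding is in the manner of Nemirovski, Roos and Terlaky (1999). The estimate for paths adapts the comparison of peak and RMS gains by Boyd and Doyle (1987). The sources of the examples are named where they are used.

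## Mathematical Formulation

Fix a design $d$. The plant is described by constraints

$$f_k(d,z,\theta)\le 0,\qquad k\in K. \tag{1}$$

Here $\theta\in\mathbb R^p$ is the vector of parameters, and $z\in\mathbb R^q$ collects the operating variables, both controls and states. Each constraint is assumed to define a closed convex set of pairs $(z,\theta)$, so linear equations are allowed. Nothing is assumed about the dependence on $d$. The word *variable* refers to the $n=p+q\ge2$ components of $(z,\theta)$.

The parameters are shifted and scaled so that their specified range is $T=[-1,1]^p$. The point $\theta=0$ is assumed to be feasible. Define

$$F=\sup\{\delta\ge0:\ \forall\theta\in\delta T\ \ \exists z\ \text{ satisfying (1)}\},$$

$$F_L=\sup\{\delta\ge0:\ \exists z^0,Y\ \ \forall\theta\in\delta T,\ \ z=z^0+Y\theta\ \text{ satisfies (1)}\}.$$

A rule $z=z^0+Y\theta$ will be called a *linear law*. For example, the constraints $z_1\ge|\theta_1+\theta_2|$, $z_2\ge|\theta_1-\theta_2|$, $z_1+z_2\le2$ have $F=1$ and $F_L=1/2$.

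In general $F_L\le F\le pF_L$. Indeed, if $z(\sigma)$ is feasible at each vertex $\sigma$ of $T$, then the law $2^{-p}\sum_\sigma(1+\sigma^T\theta)z(\sigma)$ is feasible on $T/p$ by convexity.

A *tree decomposition* of the plant is a tree whose nodes $v$ carry sets $X_v$ of variables, called bags, with two properties:

- The variables of each constraint lie together in some bag.
- The nodes whose bags contain a given variable form a nonempty subtree.

The plant has *width* at most $w$ if it has such a decomposition with $|X_v|\le w$ for all $v$. Design variables do not count toward the width.

A *flowsheet* is a graph $G$ whose nodes are called units. A plant is *built on $G$ with $s$ variables per unit* under the following conditions:

- Each unit lists at most $s$ variables.
- Each variable is listed by one unit or by two adjacent units.
- Each constraint involves only variables listed by a single unit.

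The letters $C$ and $c$ denote positive absolute constants, and $|\cdot|$ is the Euclidean norm.

## Reformulation in Terms of Multipliers

For matrices $A\in\mathbb R^{m\times q}$ and $B\in\mathbb R^{m\times p}$ define

$$V(A,B)=\min_Y\sum_{i,j}|(AY+B)_{ij}|,$$

$$\omega(A,B)=\max\{\|B^T\mu\|_1:\ A^T\mu=0,\ \|\mu\|_\infty\le1\}.$$

Call $(A,B)$ *admissible* if each row of $[A\ B]$ is supported on the variables of one constraint, or on a single variable.

### Theorem 1

Let $\alpha\ge1$. If $V(A,B)\le\alpha\,\omega(A,B)$ for every admissible pair with $m\le2n^2$ rows, then $F\le\alpha F_L$.

**Proof.** Let $0<\delta_0<F$ and $\delta=\delta_0/\alpha$. It suffices to find a linear law feasible on $\delta T$.

Suppose first that the constraints form an admissible linear system $Az+B\theta\le h$ with at most $2n^2$ rows. A law is feasible on $\delta T$ exactly when

$$A_iz^0+\delta\|A_iY+B_i\|_1\le h_i\quad\text{for every row } i. \tag{2}$$

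The right-hand sides for which (2) is solvable form a nonempty, upward closed polyhedron. If $h$ is outside it, separation gives a vector $\lambda$ such that, with $\Lambda=\operatorname{diag}\lambda$,

$$\lambda\ge0,\qquad A^T\lambda=0,\qquad \lambda^Th<\delta\,V(\Lambda A,\Lambda B). \tag{3}$$

Now suppose that both $\delta_0\theta$ and $-\delta_0\theta$ admit feasible operation. Let $(\Lambda A)^T\mu=0$ and $\|\mu\|_\infty\le1$. Multiply the constraints at these two points by the nonnegative vectors $\Lambda(\mathbf 1+\mu)$ and $\Lambda(\mathbf 1-\mu)$ respectively, and add. The operating variables cancel, and by homogeneity in $\mu$,

$$\delta_0\,\mu^T\Lambda B\theta\le\lambda^Th\,\|\mu\|_\infty\qquad\text{whenever }(\Lambda A)^T\mu=0. \tag{4}$$

Maximizing over $\mu$ and over the vertices $\theta$ gives $\delta_0\,\omega(\Lambda A,\Lambda B)\le\lambda^Th$. With (3), this contradicts the hypothesis for the admissible pair $(\Lambda A,\Lambda B)$.

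For convex constraints, choose a feasible $z$ at each vertex of $\delta_0T$, and impose finite bounds on the components of $z$ that all these choices satisfy. By convexity the plant remains feasible on $\delta_0T$. The laws $(z^0,Y)$ that respect the bounds on $\delta T$ form a compact convex set in $\mathbb R^{q(p+1)}$.

Each constraint is an intersection of halfspaces in its own variables. Requiring one such halfspace throughout $\delta T$ selects a compact convex subset of the laws. Any $q(p+1)+1$ halfspaces, together with the bounds, form an admissible system with at most $q(p+3)+1\le2n^2$ rows. By the linear case, the corresponding subsets have a common point. By Helly's theorem all the subsets have a common point. QED.

## Bounds on the Loss of Flexibility

### Theorem 2

Let the constraints be jointly convex.

(a) If the plant has width at most $w$, then
$$F\le C\min\{w,\sqrt{w\log n}\}\,\log n\cdot F_L .$$

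(b) If it is built on a planar flowsheet with $N\ge2$ units and $s$ variables per unit, then
$$F\le C\sqrt s\,N^{1/4}\sqrt{\log(sN)}\cdot F_L .$$

(c) If it has a decomposition with bags of size at most $w$ whose tree is a path, then $F\le Cw^{3/2}F_L$.

**Proof.** Fix an admissible pair $(A,B)$ with any number $m$ of rows, and let $B^j$ denote the columns of $B$. The quantities $V$ and $\omega$ will be compared through

$$\Gamma=\max_{\Sigma\in\mathcal S}\sum_j\big((B^j)^T\Sigma B^j\big)^{1/2},\qquad
\mathcal S=\{\Sigma\succeq0:\ A^T\Sigma=0,\ \Sigma_{ii}\le1\ \text{for all } i\}. \tag{5}$$

The proof is divided into six parts.

**Property 1.** $\Gamma\le\sqrt{\pi\ln 2m}\;\omega$.

*Proof.* Let $\mu$ be a centered Gaussian vector whose covariance attains (5). Then $A^T\mu=0$ almost surely, and

$$\sqrt{2/\pi}\;\Gamma=\mathbb E\|B^T\mu\|_1\le\omega\,\mathbb E\|\mu\|_\infty\le\omega\sqrt{2\ln 2m}.$$

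**Property 2.** If the width is at most $w$, then $\Gamma\le30\sqrt w\,\omega$.

*Proof.* The same vector $\mu$ will be replaced by a bounded one, generated down the tree.

Root the tree and duplicate bags so that every node has at most two children. Assign each row to a node whose bag contains its support. Let $u_v\in\mathbb R^{X_v}$ be the sum of $\mu_i[A_i\ B_i]$ over the rows assigned to $v$. Let $U_v$ be the same sum over the whole subtree of $v$, restricted to $X_v$. A variable of $X_v$ that occurs in the subtree of a child belongs to the bag of that child. Hence, with missing coordinates read as zero,

$$U_v=u_v+\sum_{v'\text{ child of }v}U_{v'}\big|_{X_v}. \tag{6}$$

If $v$ is the highest node containing a variable, the corresponding coordinate of $U_v$ equals that coordinate of $\mu^T[A\ B]$.

Take the linear span of the random coordinates of $u_v$ and of the vectors $U_{v'}$ of the children. Arrange an $L_2$-orthonormal basis of this span in a vector $\xi_v$, which has at most $3w$ components. Write $v^-$ for the parent of $v$, and put

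$$L_v=\mathbb E\,\xi_v\xi_{v^-}^T,\qquad M_v=(I-L_vL_v^T)^{1/2}.$$

Both matrices have norm at most 1. By construction and by (6), $U_v=P_v\xi_v=P'_v\xi_{v^-}$ for some matrices $P_v,P'_v$. Taking second moments gives

$$P_vL_v=P'_v,\qquad P_vM_v=0. \tag{7}$$

Let $\varepsilon_v$ be independent vectors of uniform random signs, of the same lengths as the $\xi_v$. Set $\eta_v=\varepsilon_v$ at the root, and elsewhere

$$\eta_v=L_v\eta_{v^-}+\phi_vM_v\varepsilon_v,$$

where $\phi_v=1$ if $|\eta_{v^-}|^2\le48w$ and $\phi_v=0$ otherwise. By induction, $|\eta_v|\le5\sqrt{3w}$ always and $\mathbb E\,\eta_v\eta_v^T\preceq I$. Markov's inequality then gives $\Pr(\phi_v=0)\le1/16$.

For a row $i$ assigned to $v$, define $\mu'_i=(\mathbb E\,\mu_i\xi_v)^T\eta_v$. Bessel's inequality gives $\|\mu'\|_\infty\le5\sqrt{3w}$.

The local sum $u'_v$ formed from $\mu'$ is the same linear function of $\eta_v$ as $u_v$ is of $\xi_v$. By (7), $P_v\eta_v=P'_v\eta_{v^-}$. Equation (6) is an identity between linear functions of $\xi_v$, so it remains true when $\eta_v$ is substituted. By induction from the leaves, the subtree sums of $\mu'$ are therefore $P_v\eta_v$. Reading each variable at its highest node $v$, we obtain

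$$A^T\mu'=0,\qquad (B^j)^T\mu'=g_j^T\eta_v,\qquad\text{where }|g_j|^2=(B^j)^T\Sigma B^j .$$

Let $\zeta_v$ be defined like $\eta_v$, with the same signs but with every $\phi_v$ replaced by 1. It is a linear function of independent signs and has covariance $I$. Khintchine's inequality gives $\mathbb E|g^T\zeta_v|\ge|g|/\sqrt3$. Moreover

$$\zeta_v-\eta_v=L_v(\zeta_{v^-}-\eta_{v^-})+(1-\phi_v)M_v\varepsilon_v .$$

The two terms are uncorrelated, so by induction the second moment matrix of $\zeta_v-\eta_v$ is at most $I/16$. Thus $\mathbb E|g^T\eta_v|\ge(1/\sqrt3-1/4)|g|\ge0.3|g|$, and

$$0.3\,\Gamma\le\mathbb E\|B^T\mu'\|_1\le5\sqrt{3w}\,\omega .$$

**Property 3.** There are strictly positive probability vectors $\nu\in\mathbb R^m$ and $\rho\in\mathbb R^p$ such that

$$\sum_j\frac{(B^T\mu)_j^2}{\rho_j}\le4\Gamma^2\sum_i\nu_i\mu_i^2\qquad\text{whenever }A^T\mu=0. \tag{8}$$

*Proof.* Put $Q_\rho=\sum_jB^j(B^j)^T/\rho_j$, and consider probability vectors with all $\rho_j\ge1/(2p)$.

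Given $\Sigma\in\mathcal S$, average the uniform vector with the probability vector proportional to the terms of (5). (If those terms all vanish, take the uniform vector.) This choice gives $\operatorname{tr}Q_\rho\Sigma\le2\Gamma^2$. The trace is convex in $\rho$ and linear in $\Sigma$, so by the minimax theorem one $\rho$ serves for all $\Sigma\in\mathcal S$.

By scaling, $\operatorname{tr}Q_\rho\Sigma\le2\Gamma^2\max_i\Sigma_{ii}$ on $\mathcal S$. A second use of the minimax theorem replaces the maximum by $\sum_i\nu_i\Sigma_{ii}$ for one probability vector $\nu$. Average $\nu$ with the uniform vector, and take $\Sigma$ proportional to $\mu\mu^T$.

**Property 4.** Let $z=Y\theta$ be a linear solution of the least squares problem

$$\min_z\sum_i(Az+B\theta)_i^2/\nu_i .$$

Put $R=AY+B$ and $H_{ij}=R_{ij}/\sqrt{\nu_i\rho_j}$.

(i) The spectral norm of $H$ is at most $2\Gamma$.

(ii) Let $I$ be a set of rows and $J$ a set of parameters. Let $S$ be the set of variables that occur in a row of $I$ and that also either occur in a row outside $I$ or belong to $J$. Then the block $H_{IJ}$ has rank at most $|S|$.

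*Proof.* Given $\theta$, put $\mu_i=(R\theta)_i/\nu_i$. The normal equations say that $A^T\mu=0$. By (8) and the Cauchy–Schwarz inequality,

$$\sum_i\nu_i\mu_i^2=\mu^TB\theta\le2\Gamma\Big(\sum_i\nu_i\mu_i^2\Big)^{1/2}\Big(\sum_j\rho_j\theta_j^2\Big)^{1/2},$$

which is (i).

For (ii), let $\theta$ be supported on $J$, and consider the variables outside $S$ that occur in the rows of $I$. The parameters among them are zero. The operating variables among them occur in no other row, so they minimize the weighted sum of squares over $I$ alone. Hence $(R\theta)_I$ is a fixed linear function of the $|S|$ numbers $(z,\theta)_S$.

**Property 5.** In case (a),

$$V\le2\Gamma\sqrt w\,\lceil\log_{3/2}(m+p)\rceil. \tag{9}$$

In case (b), $V\le C\,\Gamma\sqrt s\,N^{1/4}$.

*Proof.* By definition $V\le\sum_{i,j}|R_{ij}|$. If a block $H_{IJ}$ has rank at most $r$, its Frobenius norm is at most $2\Gamma\sqrt r$. Therefore

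$$\sum_{i\in I,\,j\in J}|R_{ij}|\le2\Gamma\sqrt r\,\sqrt{\nu(I)\rho(J)} .$$

Call a family of such blocks a *layer of rank $r$* if their row sets are disjoint and their column sets are disjoint. By the Cauchy–Schwarz inequality, a layer contributes at most $2\Gamma\sqrt r$. It remains to cover the matrix by layers.

*Case (a).* Call the rows and the parameters *items*. By duplicating bags, arrange that the tree has maximum degree three and that each item has its own leaf, whose bag contains its variables. For any set of two or more items, some edge of such a tree leaves at most two thirds of the set on each side.

Split the set of all items in this way, and repeat on the parts. Only single items remain after $\lceil\log_{3/2}(m+p)\rceil$ rounds. A split into $I_1\cup J_1$ and $I_2\cup J_2$ produces the blocks $I_1\times J_2$ and $I_2\times J_1$, and every entry of $R$ lies in exactly one block.

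Apply Property 4(ii) to all rows on one side of the splitting edge and all parameters on the other. The set $S$ lies in a bag at that edge, so both blocks have rank at most $w$. Each round thus yields one layer of rank $w$, and (9) follows.

*Case (b).* Assign each row and each parameter to a unit that lists its variables. For a set $Z$ of units, let $\partial Z$ be the number of variables listed both inside and outside $Z$. By Property 4(ii), a block with rows in $Z$ and parameters outside $Z$ has rank at most $\partial Z$.

The separator theorem of Lipton and Tarjan (1979) states that a planar graph with $N'$ nodes and nonnegative node weights can be divided into two mutually nonadjacent parts, each with at most two thirds of the weight, by removing at most $\sqrt{8N'}$ nodes. A *bisection* will mean this division, with the removed nodes added to the first part.

Put $N_\ell=(3/4)^\ell N$ and $e_\ell=s\sqrt{8N_\ell}$. Suppose that after $\ell$ rounds each part $Z$ has at most $N_\ell$ units and $\partial Z\le16e_\ell$, and that $N_\ell\ge1152$. The next round has two steps.

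First bisect $Z$ with unit weights. The pieces have at most $\frac23N_\ell+\sqrt{8N_\ell}\le N_{\ell+1}$ units, and boundary at most $17e_\ell$.

Then bisect each piece, weighting a unit by the number of boundary variables it lists. The new boundaries are at most $(\frac23\cdot17+2)e_\ell\le16e_{\ell+1}$.

The round produces two layers of rank $17e_\ell$. When $N_\ell<1152$, the remaining diagonal blocks have at most $1152s$ columns each and form one more layer. The contributions sum, as a geometric series, to at most $C\Gamma\sqrt s\,N^{1/4}$.

**Property 6.** In case (c), $V\le16w\Gamma$.

*Proof.* Assign each item to a bag containing its variables, and order the items along the path. Represent them by consecutive intervals of lengths $\nu_i$ and $\rho_j$, which fill $[0,2]$. Put $\kappa(x,y)=R_{ij}/(\nu_i\rho_j)$ when $x$ is in the interval of row $i$ and $y$ is in that of parameter $j$, and $\kappa=0$ elsewhere. Then $\iint|\kappa|=\sum|R_{ij}|$, and the operator on $L_2$ with kernel $\kappa$ has norm at most $2\Gamma$.

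Fix $t\in[0,2]$. The kernel $\kappa(t+x,t-y)$, with $x,y>0$, involves only rows after some cut in the ordering and parameters before it. By Property 4(ii) its rank is at most $w$. Its singular value expansion therefore has at most $w$ terms. Each is a product of two step functions of unit $L_2$ norm, with coefficient at most $2\Gamma$. Setting $y=x$ and integrating gives

$$\int_0^\infty|\kappa(t+x,t-x)|\,dx\le2w\Gamma .$$

Integration over $t$, with Jacobian 2, bounds the integral of $|\kappa|$ on one side of the diagonal by $8w\Gamma$. The other side is treated in the same way.

To finish, take $m\le2n^2$ and apply Theorem 1. Part (a) follows from Properties 1, 2 and 5. Part (b) follows from Properties 1 and 5, since $n\le sN$. Part (c) follows from Properties 2 and 6. QED.

## Discussion

Theorem 2 applies to every design with the given interconnections. Let $\alpha$ be any number exceeding the factor in the theorem. Every design that is feasible on $\alpha T$ then has a linear law on $T$. Consequently, for any design cost, the cheapest design certified by a linear law on $T$ costs no more than the cheapest design feasible on $\alpha T$. The conservatism of linear control thus amounts to an overdesign factor on the parameter ranges that is known in advance.

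The product form of the parameter region is essential. The constraints $z_j\ge z_{j-1}+|\theta_j|$, $z_0=0$, $z_p\le\sqrt p$ have width three and are feasible on the Euclidean unit ball. A linear law is feasible only up to radius $1/\sqrt p$.

## Solution Algorithm

Let the constraints be linear, $Az+B\theta\le h$, with $m$ rows. For a vertex $\theta$ of $T$, let $\delta(\theta)$ be the supremum of the steps $\delta$ for which $\delta\theta$ admits feasible operation. It is found by one linear program. By the vertex theorem $F=\min_\theta\delta(\theta)$, and a minimizer is a critical vertex.

Assume $0<F_L<\infty$; otherwise $F=F_L$ is already known.

**Algorithm I**

*Step 1.* Compute $F_L$ from (2), which is a linear program in $z^0$, $\delta Y$ and $\delta$. For $\delta=2F_L$, obtain multipliers $\lambda$ satisfying (3) by linear programming duality.

*Step 2.* For the pair $(\Lambda A,\Lambda B)$, find $\Sigma\in\mathcal S$ attaining at least half the value of the semidefinite program (5).

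*Step 3.* Draw a centered Gaussian vector $\mu$ with covariance $\Sigma$. Let $\theta$ be the vector of signs of $B^T\Lambda\mu$, with zeros resolved arbitrarily.

*Step 4.* Return as $\theta^*$ whichever of $\theta$ and $-\theta$ has the smaller feasible step.

Step 3 plays the part of the gradient sign rule of Grossmann and Sargent (1978). It is applied to a combination of constraints that the operating variables cannot affect.

### Theorem 3

If the linear plant has width at most $w$, then with probability at least $1/10$,

$$F_L\le F\le\delta(\theta^*)\le C\sqrt w\,\log^{3/2}(m+n)\,F_L .$$

**Proof.** Let $\Gamma'\ge\Gamma/2$ be the value attained in Step 2. It is positive by (3), (9) and $\lambda^Th\ge0$.

The variable $\|B^T\Lambda\mu\|_1$ has mean $\sqrt{2/\pi}\,\Gamma'$ and second moment at most $\Gamma'^2$. By the Paley–Zygmund inequality it exceeds $\Gamma/6$ with probability at least $1/(2\pi)$. Also $\|\mu\|_\infty\le\sqrt{2\ln40m}$, except with probability $1/20$. When both events occur, (4) and (3) give

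$$\delta(\theta^*)\le 12F_L\,\frac{V}{\Gamma}\sqrt{2\ln40m},$$

and (9) completes the proof. QED.

Repeating Steps 3 and 4 makes the failure probability as small as desired. The next two examples are linear plants that attain the bounds in parts (a) and (b) of Theorem 2.

## Example 1

This example uses a redundant representation of Kashin type (Lyubarskii and Vershynin, 2010). For every positive integer $b$ there are $64b$ sign vectors $a^l\in\{\pm1\}^b$ with

$$\frac1{64b}\sum_l|g^Ta^l|\ge\frac{|g|}4\qquad\text{for all }g\in\mathbb R^b. \tag{10}$$

To see this, choose them independently and uniformly. For $|g|=1$ the left side has mean at least $1/\sqrt3$. By symmetrization and contraction (Ledoux and Talagrand, 1991), the expected largest shortfall from the mean over unit vectors is at most $2\sqrt{b/(64b)}=1/4$.

A *mixer* has an input matrix $E\in\mathbb R^{k\times b}$. Its operating variables are vectors $t^l\in\mathbb R^k$ and flows $\varphi_{l\sigma}$, for $\sigma\in\{\pm1\}^k$. They satisfy

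$$E=\sum_lt^l(a^l)^T,\qquad t^l=\sum_\sigma\varphi_{l\sigma}\,\sigma,\qquad\varphi_{l\sigma}\ge0. \tag{11}$$

Its *load* is $\sum\varphi_{l\sigma}$. It has two properties.

**(M1)** If all entries of $E$ are at most $\beta$ in absolute value, then (11) has a solution with load $4\beta\sqrt b$.

By (10), the combinations of the $a^l$ with coefficients at most $\beta/(16\sqrt b)$ in absolute value form a set with support function at least $\beta\|g\|_1$. This set therefore contains every row of $E$. Each resulting $t^l$ is a nonnegative combination of sign vectors with total weight $\beta/(16\sqrt b)$, and there are $64b$ of them.

**(M2)** Every solution of the equations in (11), whatever the signs of the flows, has $\sum|\varphi_{l\sigma}|\ge\max|E_{ij}|$.

This holds because every matrix $\sigma(a^l)^T$ has entries $\pm1$.

Now take the $kb$ entries of $E$ as the parameters, and limit the load to $4\sqrt b$. By (M1), $F\ge1$.

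Suppose that a linear law is feasible on $\delta T$, with $\delta>0$. Each column of $Y$ solves the equations with $\theta$ equal to the corresponding unit vector. Since the flows remain nonnegative on $\delta T$,

$$\text{load at }\theta=0\ \ \ge\ \ \delta\sum_j\sum_{\text{flows}}\left|\frac{\partial\varphi}{\partial\theta_j}\right|. \tag{12}$$

By (M2) the right side is at least $\delta kb$. Hence

$$F/F_L\ge k\sqrt b/4. \tag{13}$$

This plant has a planar layout. A linear system can be placed on a grid, with copies of its variables passed in one direction and partial sums of its rows in the other. Copies and partial sums are linear in the original variables, so they change neither $F$ nor $F_L$.

Use one grid for the first equation of (11) and the load limit. It has $kb+1$ horizontal lines. For each $l$ it has $k+1$ adjacent vertical lines, carrying $t^l$ and $\sum_\sigma\varphi_{l\sigma}$. Extend each such group downward into a separate grid with $2^k$ horizontal lines, one for each flow $\varphi_{l\sigma}$, in which these $k+1$ quantities are accumulated.

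With $k=\lfloor\log_2b\rfloor$, the flowsheet is planar, has degree at most four, and has $N=O(k^2b^2)$ units of bounded size. The ratio (13) is then at least $cN^{1/4}\sqrt{\log N}$.

## Example 2

The second example uses a linear system that always has bounded solutions, although no linear rule finds them. It is modeled on the martingale decompositions of Janson (1977) and the construction of Uchiyama (1982). The same phenomenon occurs for the divergence equation (Bourgain and Brezis, 2003).

Take a complete tree of depth $D$ in which every internal node $v$ has four children $v0,v1,v2,v3$. Each node carries variables $x_v\in\mathbb R$ and $y_v\in\mathbb R^2$. At each leaf $j$ there is a parameter, and $x_j=\theta_j$. Put $W_0=(0,0)$, $W_1=(1,0)$, $W_2=(0,1)$ and $W_3=(-1,-1)$. At each internal node impose

$$x_v=\tfrac14\sum_ix_{vi},\qquad y_v=\tfrac14\sum_iy_{vi},\qquad\sum_iW_i^Ty_{vi}=x_{v0}-x_v. \tag{14}$$

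**(T1)** For every $\theta\in T$, system (14) has a solution with $|y_v|\le402$ at all nodes.

The $x_v$ are averages of parameters, so they lie in $[-1,1]$. Set $y=0$ at the root, and descend while maintaining $|y_v|\le401+x_v^2$. At a node $v$ put

$$\gamma=\tfrac14\sum_i(x_{vi}-x_v)^2\le1,\qquad e_i=x_{vi}^2-x_v^2-\gamma .$$

Then $\sum_ie_i=0$, $|x_{vi}-x_v|\le2\sqrt\gamma$ and $|e_i|\le5\sqrt\gamma$. Choose orthonormal vectors $\hat y,\hat\tau$ with $y_v=|y_v|\hat y$, and set

$$y_{vi}=(|y_v|+e_i)\,\hat y+t\,(W_i^T\hat\tau)\,\hat\tau .$$

These four vectors average to $y_v$. The last equation of (14) becomes

$$t\sum_i(W_i^T\hat\tau)^2=x_{v0}-x_v-\sum_ie_iW_i^T\hat y .$$

The coefficient of $t$ is at least 1, so there is a solution with $|t|\le20\sqrt\gamma$. Put $r_i=401+x_{vi}^2$. Then $-5\le|y_v|+e_i\le r_i-\gamma$, and consequently

$$|y_{vi}|^2\le(r_i-\gamma)^2+800\gamma\le r_i^2 .$$

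This continues the induction.

**(T2)** For each leaf $j$, let $y^{(j)}$ come from any solution of (14) in which $\theta$ is the $j$th unit vector. Then

$$\sum_j\sum_{\text{leaves }\ell}\|y^{(j)}_\ell\|_\infty\ge\tfrac3{32}D\,4^D.$$

Suppose that $v$ has $4^r$ leaves below it and that $j$ lies below $v0$. Then $x_{v0}-x_v=3\cdot4^{-r}$. The left side of the last equation in (14) is at most $2\cdot4^{1-r}\sum\|y^{(j)}_\ell\|_\infty$, summed over the leaves below $v1,v2,v3$. This sum is therefore at least $3/8$.

For a fixed $j$, different nodes $v$ of this kind give disjoint sets of leaves. The average number of such nodes, over all $j$, is $D/4$. This proves (T2).

Now let $b$ be even, and place $kb/2$ independent copies of (14) on the same tree. At each leaf, the $kb$ components of the vectors $y$ form the input of a mixer. Limit the total load of all mixers to $1608\sqrt b\,4^D$. By (T1) and (M1), $F\ge1$.

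For a linear law on $\delta T$, inequality (12) holds for the total load. With (M2) and (T2) it gives

$$1608\sqrt b\,4^D\ge\delta\cdot\frac{kb}2\cdot\frac3{32}D\,4^D .$$

Hence

$$F/F_L\ge c\,k\sqrt b\,D. \tag{15}$$

To control the width, accumulate the loads up the tree. Within each mixer, accumulate the sums over the flows one flow at a time. An internal node then needs one bag, holding its own variables and those of its children. A mixer needs a path of bags, each holding $E$, all the $t^l$, one flow and two consecutive sets of partial sums. Thus, for an absolute constant $C_0$, the plant has width at most $C_0kb$ and at most $C_0kb\,2^k4^D$ variables.

## Sharpness of the Bounds

For a class of plants, let the *worst ratio* be the least $\alpha$ such that $F\le\alpha F_L$ throughout the class. Write $\operatorname{pw}(G)$ for the pathwidth of a graph $G$.

### Theorem 4

There are absolute constants $w_0$ and $s_0$ for which the following statements hold for jointly convex plants. The lower bounds hold already for linear plants.

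(a) For $w_0\le w\le n^{0.9}$, the worst ratio over plants with at most $n$ variables and width at most $w$ is
$$\Theta\big(\min\{w,\sqrt{w\log n}\}\,\log n\big).$$

(b) For fixed $s\ge s_0$, the worst ratio over planar flowsheets with at most $N$ units and $s$ variables per unit is $\Theta(N^{1/4}\sqrt{\log N})$.

(c) For $s\ge s_0$ and every graph $G$, the worst ratio $\alpha_s(G)$ over plants built on $G$ with $s$ variables per unit satisfies
$$c\,\operatorname{pw}(G)^{c}\le\alpha_s(G)\le C\,\big(s(\operatorname{pw}(G)+1)\big)^{3/2}.$$

**Proof.** The upper bounds are those of Theorem 2. For (c), replace each unit in a path decomposition of $G$ by the variables it lists. Since the worst ratio is at least 1, the lower bounds need proof only for large $n$, $N$ and $\operatorname{pw}(G)$.

For (a), use Example 2 with

$$D=\Big\lfloor\frac{\log_2n}{40}\Big\rfloor,\qquad k=\Big\lfloor\min\Big\{\frac w{2C_0},\frac{\log_2n}{20}\Big\}\Big\rfloor,$$

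and let $b$ be the largest even integer with $C_0kb\le w$. There are at most $wn^{0.1}\le n$ variables. The bound (15) is at least $c\sqrt{kw}\,D$, which has the required order.

For (b), use Example 1 with the largest $b$ whose layout has at most $N$ units.

For (c), three results of graph theory are used.

- A graph of pathwidth at least $t^2+2$ has treewidth at least $t$, or contains a subdivided complete binary tree of height $t+1$ (Groenland et al., 2023).
- A graph of treewidth at least $t$ has a square grid minor of side at least $ct^c$ (Chekuri and Chuzhoy, 2016).
- Every planar graph with $N$ nodes is a minor of a square grid of side $O(N)$ (Robertson, Seymour and Thomas, 1994).

A plant built on a graph can also be built on any graph containing a subdivision of it. The extra units either relay copies of variables or remain empty. Take $t=\lfloor\sqrt{\operatorname{pw}(G)-2}\rfloor$.

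If $G$ contains the subdivided binary tree, use Example 2 with $k=1$, $b=2$ and $D=\lfloor t/2\rfloor$. Each mixer fits in one unit, and alternate levels of the binary tree act as relays. By (15) the ratio is at least $ct$.

Otherwise $G$ has as a minor every planar graph with at most $ct^c$ nodes. A minor of maximum degree three is always present as a subdivision. The flowsheet of Example 1 acquires maximum degree three, and stays planar, when each unit of degree four is split into two adjacent units. Its ratio is then at least a constant times a fixed positive power of $t$. QED.

Part (c) identifies the families of flowsheets on which linear control loses only a bounded factor, but it does not give the best exponent. The plant (11) with $b=1$ has a path decomposition with bags of size $O(k)$, and ratio at least $k/4$ by (13). The best exponent in Theorem 2(c) therefore lies between $1$ and $3/2$, and it is not determined here.

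## Nomenclature

| Symbol | Meaning |
|---|---|
| $A,B,h$ | Data of a linear system with $m$ rows |
| $d,z,\theta$ | Design variables, operating variables, parameters |
| $F,F_L$ | Flexibility index under arbitrary and under linear control |
| $n,p,q$ | Numbers of variables, parameters and operating variables |
| $N,s$ | Number of units, and of variables per unit |
| $T$ | The box $[-1,1]^p$ |
| $V$ | Least total absolute response of a linear law |
| $w$ | Largest bag size |
| $\Gamma$ | Value of the semidefinite program (5) |
| $\lambda,\mu$ | Constraint multipliers |
| $\nu,\rho$ | Weights on rows and on parameters |
| $\omega$ | Largest parameter effect certified by one bounded multiplier |
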